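# Mode Coverage for Semiconcave Energies: An Importance Weighted Buffer at Almost Linear Cost in the Effective Number of Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers trained from an energy function replace the missing data by a reweighted replay buffer. We determine, up to an arbitrarily small loss in the exponent, how many evaluations of the energy and its gradient it takes to build a buffer that covers the target. We assume a known upper bound on the Hessian of the energy, a second moment at most $R^2$, and a bound $K$ on the effective number of modes, defined through the tempered partition function.

For every fixed $\theta>0$, an importance weighted reverse diffusion uses $K^{1+\theta}$ evaluations and, with probability $1-\varepsilon$, gives any prescribed set of mass at least $1/K$ a $1-\varepsilon$ fraction of its mass. A buffer of this cost also supplies unlimited fresh samples, from a law within expected total variation $\varepsilon$ of the target, at $K^\theta$ evaluations each. These counts omit factors polynomial in $1/\varepsilon$ and $\log(KR)$, of degree depending on $\theta$. In the worst case a single sample already requires $\Omega(K)$ evaluations.

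For mixtures of $k$ Gaussians with a known common covariance, the two costs are $\tilde O(k)$ and polylogarithmic at fixed accuracy, with no assumption on separation or weights. For other targets $K$ can be exponential in the dimension. The main tool is an extension of Nelson's hypercontractive inequality to nonconvex energies.

## 1 Introduction

In data-free training, a sampler for $\pi\propto e^{-E}$ must be learned from evaluations of $E$ and $\nabla E$ alone. Several leading methods store their own outputs in a replay buffer and train on it as if it were data [2, 3]. Wang et al. [1] argue that the right objective for mode coverage is the forward KL divergence, and they approximate it by attaching importance weights to the noised buffer. Their error bounds are stated in terms of the second moment of these weights. That moment is moderate only when the buffer already overlaps the whole target.

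This leaves two questions. First, how many evaluations does it take to obtain a buffer that represents every significant region in the right proportion? Second, can that cost be paid only once? The second question is the reason to train a sampler at all. About $k$ exact samples are known to be a sufficient buffer for a mixture of $k$ well-behaved modes [5]. But if each sample requires a search through all the modes, producing them independently costs $k^2$.

We answer both questions for energies with $\nabla^2E\preceq I$, second moment at most $R^2$, and effective number of modes at most $K$ (Section 2). We assume no convexity, functional inequality, mixture decomposition or warm start. In the following summary $\theta>0$ is an arbitrary constant, and we omit logarithms and the dependence on the accuracy.

- **Coverage (Theorem 1).** For $B\ge K$, a buffer built from $B^{1+\theta}$ evaluations gives nearly full mass to every set in a prescribed finite family of sets of mass at least $1/B$. Even exact sampling needs order $B$ draws to hit one such set.
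- **Amortization (Theorem 2).** After $K^{1+\theta}$ evaluations, each new approximate sample costs $K^\theta$.
- **Gaussian mixtures (Theorem 3).** For $k$ components with a known common covariance, the benchmark family of [1], the factors $K^\theta$ disappear. Components may overlap, and their weights are arbitrary.
- **Optimality (Theorem 4).** Under the general assumptions, every algorithm needs $K/2-2$ evaluations for one sample in the worst case.

The algorithm replaces the unknown noised marginal at time $t\ge1$ by the tempered density $e^{-E/t}$, scaled like a Gaussian of variance $t$. This substitute can be far from the true marginal, and its total mass can grow to $K^{1-1/t}$. We prove, however, that noising brings a region of mass $1/K$ within a factor of about $K^{1/t}$ of the substitute. The two exponents add to one, so a population of about $K$ particles follows all such regions through all noise levels together.

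## 2 Background

**Problem Setup.** One *evaluation* returns $E(x)$ and $\nabla E(x)$ at a chosen $x\in\mathbb R^d$. Let $\phi_t$ be the density of $\mathcal N(0,tI)$. The points produced by our algorithms do not depend on the additive constant in $E$. In the analysis we choose this constant so that $\pi=\phi_1(0)e^{-E}$. For $t\ge1$ put

$$\psi(x)=\tfrac12|x|^2-E(x),\qquad g_t=\phi_t(0)\,e^{-E/t}=\phi_t\,e^{\psi/t},\qquad Z_t=\int g_t .$$

Thus $g_1=\pi$. We assume the following, with known $K,R\ge2$.

- **(A1)** $E$ is $C^1$ and $\psi$ is convex.
- **(A2)** $Z_t\le 2K^{1-1/t}$ for all $t\ge1$.
- **(A3)** $\mathbb E_\pi|X|^2\le R^2$.

For $C^2$ energies, (A1) says $\nabla^2E\preceq I$. Any known positive definite upper bound on the Hessian reduces to this by a linear change of variables. No lower bound is needed.

**Effective Number of Modes.** We call $K$ the effective number of modes because of the following example (proof in Appendix A.1).

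**Proposition 1.** *Let $\pi=\sum_{i=1}^kw_i\pi_i$, where $0\prec H_i\preceq-\nabla^2\log\pi_i\preceq I$. Then (A1) holds, and (A2) holds for every $K\ge\sum_i(\det H_i)^{-1/2}$. For Gaussian components of covariance $I$, this sum equals $k$.*

**Diffusion Notation.** We use the variance exploding process, started at time $1$. For a measure $\nu$, write $\nu_t=\nu*\phi_{t-1}$ and $\nu_1=\nu$. The noised target is $p_t=\pi*\phi_{t-1}$. We identify measures with their densities and write $\nu(\varphi)=\int\varphi\,d\nu$. The letter $C$ denotes absolute constants.

## 3 Methods

Section 3.1 compares noised regions of the target with $g_t$. Section 3.2 defines a reverse step and bounds its importance weight. Sections 3.3 and 3.4 build the buffer and replay it. All proofs are in Appendix A.

### 3.1 A Computable Substitute for the Noised Marginals

**Proposition 2 (Hypercontractivity without convexity).** *Assume (A1). For $t\ge1$, $0<\theta\le1$ and every integrable $\nu\ge0$,*

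$$\Big\|\frac{\nu_t}{g_t}\Big\|_{L^{1+\theta}(g_t)}\le\Big\|\frac{\nu}{\pi}\Big\|_{L^{1+\theta/t}(\pi)} .\tag{1}$$

*In particular, if $\nu$ has mass at most one and $\nu\le B\pi$ with $B\ge1$, then for all $\eta>0$,*

$$\nu_t\big\{\nu_t/g_t>B^{(1+\theta)/t}\eta^{-1/\theta}\big\}\le\eta .\tag{2}$$

For $E=|x|^2/2$, (1) is Nelson's inequality [15] with its sharp relation between the exponents. For a multimodal target the inequality with $p_t$ in place of $g_t$ is false, since a little noise leaves the weight of an isolated mode unchanged. Tempering raises the weight of light modes by enough to restore it.

### 3.2 The Proposal and Its Importance Weights

We use the denoiser $m(x)=x-\nabla E(x)$. Given $s\ge1$ and $t=(1+\alpha)s$, put $\lambda=s/t$. A reverse step from $x$ at time $t$ to $y$ at time $s$ is drawn from the Gaussian bridge towards $m(x)$:

$$Q(\cdot\mid x)=\mathcal N\big(\lambda x+(1-\lambda)m(x),\ \lambda(1-\lambda)tI\big).$$

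With $m=m(x)$, we have $Q(y|x)\phi_t(x-m)=\phi_s(y-m)\phi_{t-s}(x-y)$. The importance weight of the step is therefore explicit:

$$\omega(x,y):=\frac{g_s(y)\phi_{t-s}(x-y)}{g_t(x)Q(y|x)}=\exp\Big(\frac{E(x)-\frac12|x-m|^2}{t}-\frac{E(y)-\frac12|y-m|^2}{s}\Big).\tag{3}$$

**Proposition 3.** *Assume (A1), (A2) and $0<\alpha\le1/16$. Let $Y\sim p_s$ and $X=Y+\sqrt{t-s}\,\xi$, with $\xi$ an independent standard Gaussian. For all $W\ge1$,*

$$\mathbb P\big(\omega(X,Y)>W\big)\le2K\,W^{-1/(8\sqrt\alpha)} .$$

So steps of size $\alpha\asymp1/\log^2K$ have bounded weights with high probability, in every dimension.

### 3.3 Building the Buffer

**Algorithm 1.** The parameters are $\alpha,n,N$. Let $t_j=(1+\alpha)^j$ and $T=t_n$. Write $Q_j,\omega_j$ for the step from $t_{j+1}$ to $t_j$, and $\hat Z_j$ for the total mass of the measure $\hat\gamma_j$ below.

1. Draw $x^1,\dots,x^N$ independently from $\phi_{T-1}$, and set $\hat\gamma_n=\frac1N\sum_i\frac{g_T(x^i)}{\phi_{T-1}(x^i)}\delta_{x^i}$.
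2. For $j=n-1,\dots,0$, draw $N$ independent pairs $x^i\sim\hat\gamma_{j+1}/\hat Z_{j+1}$, $y^i\sim Q_j(\cdot|x^i)$, and set
$$\hat\gamma_j=\frac{\hat Z_{j+1}}N\sum_i\omega_j(x^i,y^i)\,\delta_{y^i}.$$
3. Return the weighted buffer $\hat\pi=\hat\gamma_0/\hat Z_0$.

The algorithm makes $(n+1)N$ evaluations. By (3) and induction,

$$\mathbb E\hat\gamma_j=g_{t_j},\qquad\text{and in particular}\qquad\mathbb E\hat\gamma_0=\pi .\tag{4}$$

**Theorem 1 (Coverage).** *Assume (A1)–(A3). Let $B\ge K$, $0<\varepsilon\le\frac12$, $0<\theta\le1$ and $\ell=\log(BR/\varepsilon)$. There are $\alpha$ and $n\le C\ell^3$, depending only on $B,R,\varepsilon$, with the following property. Let $\mathcal F$ be a fixed nonempty finite family of measurable functions $\varphi:\mathbb R^d\to[0,1]$ with $\pi(\varphi)\ge1/B$, and let*

$$N\ge B^{1+\theta}(\ell/\varepsilon)^{C/\theta}\log(2|\mathcal F|).$$

*Then, with probability at least $1-\varepsilon$, we have $|\hat Z_0-1|\le\varepsilon$ and*

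$$\hat\pi(\varphi)\ge(1-\varepsilon)\,\pi(\varphi)\qquad\text{for all }\varphi\in\mathcal F .$$

The algorithm is not given $\mathcal F$. The family may, for example, consist of the indicators of all basins of attraction of mass at least $1/B$. The bound on $\hat Z_0$ means that, for an unnormalized energy, $\hat Z_0/\phi_1(0)$ estimates $\int e^{-E}$ to relative error $\varepsilon$.

### 3.4 Replaying the Buffer

**Algorithm 2.** The parameters are $c,J,S$, and $Q,\omega$ refer to the step from $t=1+c$ to $s=1$. Draw $y\sim\hat\pi$, repeat the following $J$ times, and return $y$.

1. Add noise: $x=y+\sqrt c\,\xi$ with $\xi\sim\phi_1$.
2. Draw $y^1,\dots,y^S$ independently from $Q(\cdot|x)$. Replace $y$ by $y^i$ with probability proportional to $\omega(x,y^i)$.

Given the buffer, repeated calls produce independent points with a common law $\tilde\pi$.

**Theorem 2 (Amortization).** *For each $\theta\in(0,1]$ there is a constant $C_\theta$ such that the following holds. Assume (A1)–(A3), and let $0<\varepsilon\le\frac12$ and $\ell=\log(KR/\varepsilon)$. There are parameters, depending only on $K,R,\varepsilon,\theta$, for which*

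- *Algorithm 1 makes at most $K^{1+\theta}(\ell/\varepsilon)^{C_\theta}$ evaluations,*
- *each call of Algorithm 2 makes at most $K^{\theta}(\ell/\varepsilon)^{C_\theta}$ evaluations, and*
- *$\mathbb E\,\mathrm{TV}(\tilde\pi,\pi)\le\varepsilon$, where the expectation is over the buffer.*

**Consequences for Training.** Fix $t>1$ and a score model $f$. Up to a constant independent of $f$, the ideal loss $\mathbb E_{p_t}|f-\nabla\log p_t|^2$ of [1] equals $\pi(\mathcal L_f)$ [20], where

$$\mathcal L_f(y)=\mathbb E_\xi\big|f(y+\sqrt{t-1}\,\xi)+\xi/\sqrt{t-1}\big|^2 .$$

By (4), $\hat\gamma_0(\mathcal L_f)$ is an unbiased estimate of $\pi(\mathcal L_f)$, up to the normalization of $E$. No estimate of $\nabla\log p_t$ is needed. Moreover, $|\tilde\pi(\mathcal L_f)-\pi(\mathcal L_f)|\le M\,\mathrm{TV}(\tilde\pi,\pi)$ for all models with $\mathcal L_f\le M$. So one buffer serves all such models, however many training samples they require.

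## 4 Related Works

Ge, Lee and Risteski [4] sample mixtures of translates of one well-conditioned, strongly log-concave density. Their cost is polynomial in the dimension, the diameter and the inverse minimum weight. Their class includes shapes for which our $K$ is exponential, so neither result contains the other. On Gaussian mixtures with known covariance, our cost is linear in $k$, polylogarithmic in dimension and diameter, and independent of the minimum weight. He and Zhang [8] give exponential upper and lower bounds in terms of smoothness and second moment alone.

Koehler, Lee and Vuong [5] show that local dynamics started from $\tilde O(k/\varepsilon^2)$ true samples reproduce a mixture of $k$ isoperimetric components. Algorithm 2 follows their idea. Here the starting points are produced from the energy, and no decomposition is assumed. Lee and Santana-Gijzen [6] assume a suitable starting point for each mode. Xu [9] proposes a practical search for missing modes, which by its own account does not certify coverage.

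Algorithm 1 is a sequential Monte Carlo sampler [10]. Related weighted diffusions appear in [11, 12]. Earlier multimodal guarantees for such samplers assume a partition or mixture decomposition with controlled weights along the whole path [7, 13], or concern potentials with a fixed well structure [14]. The martingale in our proof is standard in that literature. Our contribution is the control of its increments by Propositions 2 and 3.

Proposition 2 is proved by Gross's differentiation argument [16]. Bez, Nakamura and Tsuji [17] use one-sided curvature conditions to sharpen Gaussian hypercontractivity. Their conditions concern the function being smoothed, while ours concerns the reference measure. The chain behind Algorithm 2 is the proximal sampler [18, 19].

## 5 Results on GMMs and Optimality

Consider $\pi=\sum_{i=1}^kw_i\mathcal N(\mu_i,I)$, which satisfies (A3) whenever $R^2\ge d+\max_i|\mu_i|^2$. Let $\varphi_i(x)=w_i\phi_1(x-\mu_i)/\pi(x)$ be the probability that $x$ came from component $i$. Then $\hat\pi(\varphi_i)$ is that component's share of the buffer.

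**Theorem 3.** *Let $\pi$ be such a mixture with $k\ge2$, and let $0<\varepsilon\le\frac12$.*

*(a) Let $B\ge k$ and $\ell=\log(BR/\varepsilon)$. With at most $B(\ell/\varepsilon)^C$ evaluations, Algorithm 1 achieves $|\hat Z_0-1|\le\varepsilon$ and $\hat\pi(\varphi_i)\ge(1-\varepsilon)w_i$ for every $i$ with $w_i\ge1/B$, with probability at least $1-\varepsilon$.*

*(b) Let $\ell=\log(kR/\varepsilon)$. The bound $\mathbb E\,\mathrm{TV}(\tilde\pi,\pi)\le\varepsilon$ is achieved with at most $k(\ell/\varepsilon)^C$ evaluations for the buffer and $(\ell/\varepsilon)^C$ for each sample.*

**Theorem 4.** *Let $d\ge1$ and $K\ge4$ be integers, and let $R^2=C(d+K^2\log K)$. Suppose a randomized algorithm makes at most $q$ exact evaluations, with $E$ given up to an additive constant. Suppose that for every target satisfying (A1)–(A3), its output law is within total variation $1/4$ of the target. Then $q\ge K/2-2$.*

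The hard targets are slightly modified Gaussian mixtures. The modification rules out algebraic reconstruction, such as Prony's method, which applies to exact mixtures in exact arithmetic.

## 6 Conclusions and Limitations

Under (A1)–(A3), a reusable buffer costs almost the same as the worst-case price of one sample. Beyond that budget, evaluations cover rare regions almost as efficiently as exact data.

The parameter $K$ is exponential in $d$ when a mode is wider than the curvature bound by a constant factor in every direction. Some such loss is unavoidable, because a wide mode can hide a narrow one [4]. Singular energies such as Lennard-Jones violate (A1). The polynomial factors are large when $\theta$ is small. Theorem 2 controls the law of each sample, not the distance between the joint law of many samples and a product of targets. Finally, our buffer is built differently from that of [1], and we make no claim about their algorithm or about the optimization of neural networks.

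## Appendix A. Proof Collections

Let $a(x)=E(x)-\frac12|\nabla E(x)|^2$ and $D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Under (A1), $D(\cdot,x)$ is convex, nonnegative and zero at $x$. Expanding the square gives

$$E(y)=a(x)+\tfrac12|y-m(x)|^2-D(y,x).\tag{5}$$

Hence $\pi\ge e^{-a(x)}\phi_1(\cdot-m(x))$, and integrating shows that $a(x)\ge0$. In particular $E\ge0$. Taking also $y=m(x)$ in (5), we obtain

$$|\nabla E|^2\le2E,\qquad D(m(x),x)\le a(x).\tag{6}$$

### A.1 Proof of Proposition 1

Write $\pi_i=\phi_1(0)e^{-E_i}$ and $K_i=(\det H_i)^{-1/2}$. The function $\psi=\log\sum_iw_ie^{|x|^2/2-E_i}$ is convex because each exponent is convex.

The derivative of $t\mapsto t\log\int e^{-E_i/t}$ is the differential entropy of the density proportional to $e^{-E_i/t}$. That density has covariance at most $tH_i^{-1}$ by the Brascamp–Lieb inequality [21]. So its entropy is at most that of $\mathcal N(0,tH_i^{-1})$.

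Integrate from $t=1$. It follows that $\phi_t(0)\int e^{-E_i/t}$ is at most its value for $\pi_i=\mathcal N(0,H_i^{-1})$, which is $K_i^{1-1/t}$. Subadditivity of $u\mapsto u^{1/t}$ and Hölder's inequality give

$$Z_t\le\sum_iw_i^{1/t}K_i^{1-1/t}\le\Big(\sum_iK_i\Big)^{1-1/t}.\qquad\square$$

### A.2 Proof of Proposition 2

By monotone convergence we may assume that $\nu$ is nonzero, bounded and compactly supported. For $s\in[1,t]$ define

$$q=q(s)=1+\theta s/t,\qquad F(s)=\int\nu_s^qg_s^{1-q},\qquad\rho=\nu_s^qg_s^{1-q}/F(s).$$

Note that $1<q\le2$ and $q'=(q-1)/s$.

By (5) and (6), $0\le E\le\frac12|x|^2+O(1+|x|)$ and $|\nabla E|=O(1+|x|)$. Locally uniformly in $s>1$, we have $\nu_s\le\exp\big(-\frac{|x|^2}{2(s-1)}+O(1+|x|)\big)$, and $\log\nu_s$ and its derivatives grow at most polynomially. So $\rho$ has Gaussian tails, which justifies the differentiations and integrations by parts below. By dominated convergence, $F$ is continuous at $s=1$.

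Put $u=\nabla\log\rho$, $v=\nabla\log g_s=-\nabla E/s$, $\mathcal I=\int\rho|u|^2$ and $\bar E=\int\rho E$. Since $\partial_s\nu_s=\frac12\Delta\nu_s$,

$$\frac{F'}F=q'\int\rho\log\frac{\nu_s}{g_s}+\frac q2\int\rho\,\frac{\Delta\nu_s}{\nu_s}+(q-1)\Big(\frac d{2s}-\frac{\bar E}{s^2}\Big).$$

We have $\nabla\log\nu_s=(u+(q-1)v)/q$. Integration by parts therefore gives

$$\frac q2\int\rho\,\frac{\Delta\nu_s}{\nu_s}=\frac{q-1}{2q}\Big(-\mathcal I+(2-q)\int\rho\,u\cdot v+(q-1)\int\rho|v|^2\Big).$$

Since $\Delta\psi\ge0$ in the sense of distributions,

$$\int\rho\,u\cdot v=-\frac1s\int\nabla\rho\cdot(x-\nabla\psi)\le\frac ds .$$

By (6), $\int\rho|v|^2\le2\bar E/s^2$. Both terms have nonnegative coefficients, so

$$\frac{F'}F\le q'\int\rho\log\frac{\nu_s}{g_s}-\frac{q-1}{2q}\Big(\mathcal I-\frac{2d}s+\frac{2\bar E}{s^2}\Big).\tag{7}$$

The Gaussian logarithmic Sobolev inequality [16] states that $\int\rho\log\rho\le\frac s2\mathcal I-d+\log\phi_s(0)$. Hence

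$$\frac s2\Big(\mathcal I-\frac{2d}s+\frac{2\bar E}{s^2}\Big)\ge\int\rho\log\frac\rho{g_s}=q\int\rho\log\frac{\nu_s}{g_s}-\log F .$$

Substituting in (7) and using $q'=(q-1)/s$ gives $F'/F\le(q'/q)\log F$. Thus $q^{-1}\log F$ is nonincreasing, which is (1).

If $\nu\le B\pi$ has mass at most one, then $\int(\nu/\pi)^{1+\theta/t}\pi\le B^{\theta/t}$. By (1), $\int\nu_t(\nu_t/g_t)^\theta\le B^{\theta(1+\theta)/t}$. Markov's inequality gives (2). $\square$

### A.3 Proof of Proposition 3

A draw from $Q(\cdot|x)$ can be written as $y=(1-\lambda)m(x)+\lambda(x+\sqrt\alpha\,v)$ with $v\sim\phi_t$. By convexity and (6),

$$D(y,x)\le(1-\lambda)a(x)+\lambda\sqrt\alpha\,D(x+v,x).$$

By (3) and (5), $\log\omega=a(x)/t+(D(y,x)-a(x))/s$. After substituting the last bound, the terms in $a(x)$ cancel. Adding $D(x-v,x)\ge0$ gives

$$\log\omega\le\frac{\sqrt\alpha}t\big(\psi(x+v)+\psi(x-v)-2\psi(x)\big).$$

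Let $r=1/(2\sqrt\alpha)\ge2$. If $x$ and $v$ are independent with law $\phi_t$, then $x+v$ and $x-v$ are independent with law $\phi_{2t}$. Therefore

$$\iint g_t(x)Q(y|x)\,\omega^r\le\iint\phi_t(x)\phi_t(v)\,e^{\psi(x+v)/2t}\,e^{\psi(x-v)/2t}=Z_{2t}^2\le4K^2 .$$

So the measure $\Gamma=g_s(y)\phi_{t-s}(x-y)=g_tQ\,\omega$ satisfies $\Gamma(\omega>W)\le4K^2W^{1-r}\le4K^2W^{-r/2}$.

The law of $(X,Y)$ has density $p_s(y)/g_s(y)$ with respect to $\Gamma$. Inequality (1) with $\nu=\pi$ and $\theta=1$ gives $\int p_s^2/g_s\le1$. By Cauchy–Schwarz, $\mathbb P(\omega>W)\le2KW^{-r/4}$. $\square$

### A.4 Proof of Theorem 1

**Parameters.** Put

$$\delta=\frac{\varepsilon^2}{100},\qquad\eta=\frac{\varepsilon^2}{C_0\ell^3},\qquad\alpha=\big(8\log(2B^2/\eta)\big)^{-2},$$

and let $n$ be minimal with $T\ge1+BR^2/\eta^2$. Then $n=O(\ell^3\log^3C_0)$. We fix the absolute constant $C_0$ so large that $(n+1)\eta\le\delta$.

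**Regular paths.** Fix $\varphi\in\mathcal F\cup\{1\}$ and let $\nu=\varphi\pi/\pi(\varphi)\le B\pi$. Let $X_0\sim\nu$, and let $X_j$ be its forward noising at time $t_j$. Put

$$h_j=\nu_{t_j}/g_{t_j},\qquad H_j=B^{(1+\theta)/t_j}\eta^{-1/\theta}.$$

We impose one condition at each level:

- at level $j<n$: $h_j(X_j)\le H_j$ and $\omega_j(X_{j+1},X_j)\le e$;
- at level $n$: $\nu_T(X_n)\le e\,\phi_{T-1}(X_n)$.

The bound on $h_j$ fails with probability at most $\eta$ by (2). The bound on $\omega_j$ fails with probability at most $2BKe^{-1/(8\sqrt\alpha)}\le\eta$, by Proposition 3 and $\nu\le B\pi$. For level $n$, Pinsker's inequality and convexity give

$$\mathrm{TV}(\nu_T,\phi_{T-1})\le\frac{\mathbb E_\nu|X|}{2\sqrt{T-1}}\le\frac\eta2 .$$

The failure probability there is at most $\mathrm{TV}/(1-1/e)\le\eta$. So all conditions hold with probability at least $1-2\delta$.

**A martingale.** Let $u_j(x)$ be the probability that the conditions at levels $0,\dots,j-1$ hold, given $X_j=x$. In particular $u_0=1$. Call a particle at level $j$ *regular* if its line of ancestors satisfies the conditions at levels $j,\dots,n$. Let $M_j$ be the integral of $h_ju_j$ against $\hat\gamma_j$, restricted to regular particles. By (3),

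$$Q_j(y|x)\,\omega_j(x,y)\,h_j(y)=h_{j+1}(x)\,\frac{\nu_{t_j}(y)\,\phi_{t_{j+1}-t_j}(x-y)}{\nu_{t_{j+1}}(x)} .$$

The last fraction is the density of $X_j$ given $X_{j+1}=x$. By the Markov property of $(X_j)$, the sequence $M_n,\dots,M_0$ is a martingale in the order in which the algorithm runs. Its mean, which we call $M_{n+1}$, is the probability that all conditions hold. Thus

$$M_{n+1}\ge1-2\delta,\qquad M_0\le\hat\gamma_0(\varphi)/\pi(\varphi).$$

**Its increments.** Let $G_j$ be the event that $\hat Z_i\le Z_{t_i}/\eta$ for all $j\le i\le n$. It does not depend on $\varphi$. By (4) and Markov's inequality, $\mathbb P(G_1)\ge1-\delta$.

Condition on levels $j+1,\dots,n$, and suppose that $G_{j+1}$ holds. Then $M_j$ is a sum of $N$ independent nonnegative terms, each at most

$$\frac{eZ_{t_{j+1}}H_j}{\eta N}\le\frac{2e\,B^{\,1-1/t_{j+1}+1/t_j+\theta}}{\eta^{1+1/\theta}N}\le b:=\frac{2e^2B^{1+\theta}}{\eta^{1+1/\theta}N}.\tag{8}$$

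Here we used (A2), $1/t_j-1/t_{j+1}\le\alpha$ and $B^\alpha\le e$. Likewise $M_n$ is a sum of independent nonnegative terms bounded by $e/N\le b$.

**The lower tail.** If $0\le V\le b$ and $z\ge0$, then $\mathbb Ee^{-zV}\le\exp(-(z-bz^2/2)\,\mathbb EV)$. Take $z=\delta/((n+1)b)$ and $z_j=z-jbz^2/2$. Conditioning gives

$$\mathbb E\big[e^{-z_jM_j}\mathbf 1_{G_{j+1}}\big]\le\mathbb E\big[e^{-z_{j+1}M_{j+1}}\mathbf 1_{G_{j+2}}\big]\qquad(0\le j\le n),$$

where $G_{n+1}$ and $G_{n+2}$ are the whole space. Since $z_{n+1}=z(1-\delta/2)$, Markov's inequality yields

$$\mathbb P\big(G_1,\ M_0\le(1-\delta)M_{n+1}\big)\le\exp\Big(-\frac{\delta^2}{4(n+1)b}\Big)\le\frac{\delta}{|\mathcal F|+1}.$$

The last step uses the assumed size of $N$. So with probability at least $1-2\delta$, we have $\hat\gamma_0(\varphi)\ge(1-3\delta)\pi(\varphi)$ for all $\varphi\in\mathcal F\cup\{1\}$.

**Normalization.** Since $\mathbb E\hat Z_0=1$, the case $\varphi=1$ gives $\mathbb E(\hat Z_0-1)_+=\mathbb E(1-\hat Z_0)_+\le5\delta$. Hence $\hat Z_0\le1+\varepsilon/2$ with probability at least $1-\varepsilon/10$. Finally, $(1-3\delta)/(1+\varepsilon/2)\ge1-\varepsilon$ and $2\delta+\varepsilon/10\le\varepsilon$. $\square$

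On the event of the theorem, $\hat\pi\le2\hat\gamma_0$. By (4), every fixed measurable $f$ with values in $[0,1]$ therefore satisfies

$$\mathbb E\,\hat\pi(f)\le\varepsilon+2\pi(f).\tag{9}$$

### A.5 Proof of Theorem 2

Let $0<c\le1/64$, $t=1+c$ and $0<\eta\le\frac12$. Let $P$ be the kernel that adds noise $\phi_c$ and then samples the exact posterior $\pi(y|x)=\pi(y)\phi_c(x-y)/p_t(x)$. It is reversible with respect to $\pi$. Let $\tilde P$ be one iteration of Algorithm 2. By (A2),

$$U:=\{g_t>2K^{c/t}p_t/\eta\}\quad\text{satisfies}\quad p_t(U)\le\eta .\tag{10}$$

We first compare the two kernels.

**Lemma 1.** *Let $S=\lceil4K^{9\sqrt c}\eta^{-3}\rceil$ and $\mathcal E(y)=\mathrm{TV}(\tilde P^J(y,\cdot),P^J(y,\cdot))$. Then $\pi(\mathcal E)\le3J\eta$.*

*Proof.* The normalized weight is $\bar\omega=\pi(y|x)/Q(y|x)=\omega(x,y)\,g_t(x)/p_t(x)$. Under the joint law $\pi(y)\phi_c(x-y)$, Proposition 3 and (10) show that with probability at least $1-2\eta$,

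$$\bar\omega\le(2K/\eta)^{8\sqrt c}\cdot2K^c/\eta\le\eta S .$$

Given $x$, the selected point has density

$$\pi(y|x)\ \mathbb E\Big[\frac{S}{\bar\omega(x,y)+\sum_{i=2}^S\bar\omega(x,y^i)}\Big]\ge\pi(y|x)\,\frac S{S+\bar\omega(x,y)},$$

by Jensen's inequality. Averaged over $x\sim p_t$, its distance from the posterior is at most $\mathbb E\min(1,\bar\omega/S)\le3\eta$. Start both chains at the same $y\sim\pi$ and couple them until they first disagree. The exact chain is stationary, so each step contributes at most $3\eta$. $\square$

Next we show that the exact chain, started from a typical point, spreads over a fraction of about $1/K$ of the target.

**Lemma 2.** *Let $B_*=eK^{1+2c}\eta^{-4/c^3}$. For some $J=O\big(c^{-1}\log\frac R{c\eta}\big)$ depending only on $c,\eta,R$,*

$$\int\pi(y)\int\min\big(P^J(y,z),\,B_*\pi(z)\big)\,dz\,dy\ge1-2J\eta .$$

*Proof.* Define

$$\log B_1=\frac{1+R^2/(2c)}\eta,\qquad B_{j+1}=2B_j^{(1+c^2)/t}K^{c/t}\eta^{-1-1/c^2}.$$

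Let $\nu^{y,j}=\min(P^j(y,\cdot),B_j\pi)$, and let $1-e_j$ be its mass averaged over $y\sim\pi$. The posterior kernel maps $p_t$ to $\pi$. It therefore maps any measure bounded by $Bp_t$ to one bounded by $B\pi$.

For the first step, let $L=\log(\phi_c(x-y)/p_t(x))$ under the law $\pi(y)\phi_c(x-y)$. Its mean is a mutual information, and is at most $\mathbb E\,\mathrm{KL}(\phi_c(\cdot-y)\|\phi_c)\le R^2/(2c)$. Also $\mathbb EL_-\le\mathbb Ee^{-L}=1$. Thus $L\le\log B_1$ with probability at least $1-\eta$, which gives $e_1\le\eta$.

For later steps, add noise to $\nu=\nu^{y,j}$ and discard two parts of $\nu_t$.

- The first part is the set in (2), with $B=B_j$ and exponent $c^2$. It has mass at most $\eta$.
- The second part is $U$. Its average mass is at most $\eta$ by (10), because the average of $\nu^{y,j}$ over $y$ is at most $\pi$.

What remains is bounded by $B_{j+1}p_t$. Its image under the posterior kernel is bounded by both $B_{j+1}\pi$ and $P^{j+1}(y,\cdot)$. Hence $e_{j+1}\le e_j+2\eta$.

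The recursion for $\log B_j$ is affine with slope $1-\tau$, where $\tau=c(1-c)/(1+c)\ge c/2$. Its fixed point is

$$\frac{\log K}{1-c}+\frac1\tau\log\big(2\eta^{-1-1/c^2}\big)\le(1+2c)\log K+\frac4{c^3}\log\frac1\eta .$$

So $B_J\le B_*$ for $J=1+\lceil(2/c)\log\log B_1\rceil$. $\square$

**Accuracy.** Take $c=(\theta/9)^2$ and $\eta=\varepsilon/(C'_\theta\ell)$. Choose $C'_\theta$ so large that the $J$ of Lemma 2 satisfies $J\eta\le\varepsilon/20$. Build the buffer as in Theorem 1, with $B=2B_*$, accuracy $\varepsilon'=\varepsilon/6$, exponent $c$ and $|\mathcal F|=1$. For each $z$ define

$$\varphi_z(y)=\min\Big(\frac{P^J(y,z)}{B_*\pi(z)},\,1\Big),\qquad f(z)=B_*\,\pi(\varphi_z).$$

Stationarity gives $f\le1$, and Lemma 2 gives $\pi(f)\ge1-2J\eta$. Moreover $(\hat\pi P^J)(z)/\pi(z)\ge B_*\hat\pi(\varphi_z)$.

If $f(z)\ge\frac12$, then Theorem 1 applies to the family $\{\varphi_z\}$. It gives $B_*\hat\pi(\varphi_z)\ge(1-\varepsilon')f(z)$ with probability at least $1-\varepsilon'$, and hence

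$$\mathbb E\Big(1-\frac{(\hat\pi P^J)(z)}{\pi(z)}\Big)_+\le2(1-f(z))+2\varepsilon' .$$

If $f(z)<\frac12$, this inequality is trivial. Integrating it against $\pi$ gives $\mathbb E\,\mathrm{TV}(\hat\pi P^J,\pi)\le4J\eta+2\varepsilon'$.

By Lemma 1 and (9), $\mathbb E\,\mathrm{TV}(\tilde\pi,\hat\pi P^J)\le\mathbb E\,\hat\pi(\mathcal E)\le\varepsilon'+6J\eta$. The two errors sum to at most $\varepsilon$.

**Cost.** We have $\log B_*=O_\theta(\ell)$ and $(1+2c)(1+c)\le1+\theta$. So the buffer costs at most $K^{1+\theta}(\ell/\varepsilon)^{C_\theta}$ evaluations. One call of Algorithm 2 costs $J(S+1)\le K^\theta(\ell/\varepsilon)^{C_\theta}$. $\square$

### A.6 Proof of Theorem 3

**(a)** We have $g_t\ge w_i^{1/t}\phi_t(\cdot-\mu_i)$ for every $i$. Concavity of $u\mapsto u^{1/t}$ gives $g_t\ge p_t$. So for $\varphi=\varphi_i$ with $w_i\ge1/B$, and for $\varphi=1$, the function $h_j$ of Appendix A.4 is at most $B^{1/t_j}$ everywhere.

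That proof now applies with $H_j=B^{1/t_j}$, and (8) holds with $b=2e^2B/(\eta N)$. There are at most $k+1$ test functions, so $N=B(\ell/\varepsilon)^C$ suffices.

**(b)** Let $c=(8\ell)^{-2}$ and $\varepsilon'=\varepsilon/10$. We show that the exact chain soon depends on its starting point almost only through the component of that point.

Let $(Y_j)$ be the stationary chain with kernel $P$. Draw a label $\iota$ with probabilities $\varphi_i(Y_0)$, so that $Y_0$ has law $\pi_i=\mathcal N(\mu_i,I)$ given $\iota=i$. Define the mutual informations

$$I_j=I(Y_0;Y_j),\qquad A_j=I(Y_0;Y_j\mid\iota)=I_j-I(\iota;Y_j)\ge I_j-\log k .$$

By data processing, $A_j$ is nonincreasing and $I_1\le R^2/(2c)$.

Let $X'=Y_0+\sqrt c\,\xi$ with fresh noise $\xi$, and let $Y'\sim\pi(\cdot|X')$. By reversibility, $(Y',Y_j)$ has the law of $(Y_0,Y_{j+1})$. The Gaussian logarithmic Sobolev inequality implies the standard contraction $\mathrm{KL}(\nu*\phi_c\|\pi_i*\phi_c)\le\mathrm{KL}(\nu\|\pi_i)/(1+c)$ for every law $\nu$ (see [19]). Applying it conditionally on $(\iota,Y_j)$ gives

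$$I_{j+1}\le I(\iota;Y_j)+I(X';Y_j\mid\iota)\le I_j-\frac c{1+c}A_j .$$

Thus $I_{j+1}-\log k\le(I_j-\log k)/(1+c)$, and $I_{j_0}\le1+\log k$ for some $j_0=O(c^{-1}\log(R/c))$. Summing the displayed inequality from $j_0$ gives $\sum_{j\ge j_0}A_j\le2(1+\log k)/c$. So $A_J\le\varepsilon'^2$ for

$$J=j_0+\big\lceil2(1+\log k)/(c\,\varepsilon'^2)\big\rceil .$$

Put $\mathcal E'(y)=\sum_i\varphi_i(y)\,\mathrm{TV}(P^J(y,\cdot),\pi_iP^J)$. By Pinsker's inequality, $\pi(\mathcal E')\le\varepsilon'$. Since $\sum_iw_i\pi_iP^J=\pi$,

$$\mathrm{TV}(\tilde\pi,\pi)\le\hat\pi(\mathcal E)+\hat\pi(\mathcal E')+\sum_i\big(w_i-\hat\pi(\varphi_i)\big)_+ .$$

Build the buffer by part (a), with $B=k/\varepsilon'$ and accuracy $\varepsilon'$. Components lighter than $1/B$ have total weight at most $\varepsilon'$, so the last sum has mean at most $3\varepsilon'$.

Take $\eta=\varepsilon'/(2J)$ in Lemma 1. By (9), the first two terms have means at most $4\varepsilon'$ and $3\varepsilon'$. The total is at most $\varepsilon$. Finally $k^{9\sqrt c}=O(1)$, so both $J$ and $S$ are at most $(\ell/\varepsilon)^C$. $\square$

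### A.7 Proof of Theorem 4

Let $k=K-1$ and $L^2=8\log(4ek)$, and put $f=\sum_{i=0}^{k-1}\phi_1(\cdot-iLe_1)$. For $0\le i\le k-2$ define

$$h_i=4k\,\phi_1\big(\cdot-(i+\tfrac12)Le_1\big),\qquad U_i=\{iL<x_1<(i+1)L\}.$$

Let $\sigma(u)$ equal $0$ for $u\le-1$, $(u+1)^2/4$ for $|u|\le1$, and $u$ for $u\ge1$. Define $f_i$ by $\log f_i=\log f+\sigma(\log(h_i/f))$, and let $\pi^{(i)}\propto f_i$.

**The targets are admissible.** The map $(u,v)\mapsto u+\sigma(v-u)$ is $C^1$, convex and nondecreasing in each argument. Applying it to the convex functions $\log f+|x|^2/2$ and $\log h_i+|x|^2/2$ proves (A1).

Since $u_+\le\sigma(u)\le\log(1+e^u)$, we have $h_i\le f_i\le f+h_i$, and so $4k\le\int f_i\le5k$. Hence $\pi^{(i)}$ is at most $5/4$ times a mixture of $K$ unit Gaussians with means of norm at most $kL$. This gives (A2) and (A3). Also

$$\pi^{(i)}(U_i)\ge\tfrac45\,\mathbb P(|\xi_1|<L/2)\ge\tfrac34 .$$

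**The heavy mode is hidden.** Outside $U_i$ we have $h_i/f\le4ke^{-L^2/8}=1/e$. There the energies $-\log f_i$ and $-\log f$ have the same value and gradient.

Run the algorithm on $-\log f$. The $k-1$ slabs are disjoint. So for some $i$, the probability that a query or the output lies in $U_i$ is at most $(q+1)/(k-1)$. With the same randomness, the run on $-\log f_i$ is identical unless a query lies in $U_i$. Its output therefore lies in $U_i$ with probability at most $(q+1)/(k-1)$.

Accuracy requires this probability to be at least $\frac34-\frac14=\frac12$. Hence $q\ge K/2-2$. $\square$
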